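# Minimax Rates for a Median Effective Dose Beyond the Design Range in Varying-Scale Logit and Probit Models

Claude

*Autonomous unpublished manuscript*

**Summary**

A varying-scale generalized linear model multiplies the linear predictor by an unknown function of an auxiliary variable. For a fixed smooth scale function, the regression parameters can be estimated at the root-n rate. This paper asks what can be achieved without smoothness. We consider a binary response, no unscaled covariates, and a known randomized design on a convex set. The scale lies between zero and a known bound, with its mean bounded away from zero, and the median effective dose lies beyond the design range. The direction of the regression vector remains root-n estimable. For the logit link, the minimax rate for the median is exactly $n^{-\omega/2}(\log n)^{1/2}$, where $\omega\in(0,1)$ is a ratio of elliptic integrals. For the probit link it is $n^{-1/2}\exp[\{c+o(1)\}\log n/\log\log n]$, with an explicit $c>0$. The rates are attained by the first sign change of an estimating function. The lower bounds hold over infinitely differentiable scale functions and for all sequential designs in the same range.

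**Some Key Words:** Binary regression; Effective dose; Extrapolation; Harmonic measure; Heteroscedasticity; Minimax lower bound.

## 1 INTRODUCTION

Xie, Simpson and Carroll (2008) introduced the varying-scale generalized linear models

$$E(y\mid \mathbf x,\mathbf v,z)=\mu\{w(z)\mathbf x^T\boldsymbol\beta+\mathbf v^T\boldsymbol\delta\},\tag{1}$$

with known link $\mu$ and unknown scale function $w$. Assuming that $w$ has three continuous derivatives, they obtained root-n consistent, efficient estimators of the parameters.

There is reason to hope that smoothness is unnecessary in a designed experiment. Consider the binary scaled link model

$$\mathrm{pr}(y=1\mid\mathbf x,z)=\mu\{w(z)(\mathbf x^T\boldsymbol\beta-\theta)\},\qquad\|\boldsymbol\beta\|=1,\tag{2}$$

where $\mu$ is the logistic or normal distribution function. Every subject has the same median effective dose $\theta$. If $\mathbf x$ is randomized independently of $z$, the average response curve is symmetric about $\theta$, whatever $w$ may be. Under symmetry, Chen (1999, 2000) estimated the intercept of a binary choice model at the root-n rate.

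Such methods need observations on both sides of the median, which safety studies may lack. For example, Xie et al. (2008) found that the ultrasound pressures giving a 50% risk of lung lesions are far above diagnostic levels. Suppose, therefore, that $\theta-\mathbf x^T\boldsymbol\beta$ ranges over an interval $[a,b]$ with $a>0$. Suppose also that the design density is known and bounded below on a convex set, and that $w$ is arbitrary subject to $0\le w\le W$ and $Ew(z)\ge m>0$.

For the logit link we show that the minimax rate for $\theta$, up to constant factors, is

$$r_n(a,b)=n^{-\omega/2}(\log n)^{1/2},\qquad
\omega=\frac{\displaystyle\int_0^{\arctan\{\pi/(Wa)\}}(1-\kappa\sin^2\varphi)^{-1/2}d\varphi}{\displaystyle\int_0^{\pi/2}(1-\kappa\sin^2\varphi)^{-1/2}d\varphi},\qquad
\kappa=\frac{\pi^2+W^2a^2}{\pi^2+W^2b^2}.\tag{3}$$

For the probit link the rate is

$$n^{-1/2}\rho^{\{1+o(1)\}\ell_n},\qquad \rho=\frac{b+a}{b-a},\qquad \ell_n=\frac{\log n}{2\log\log n}.\tag{4}$$

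Thus the root-n theory cannot be freed of smoothness for either link. The loss is a power of $n$ for the logit, but less than any power for the probit. To illustrate, take a dose range of length one and $W=\pi$. When the median lies $0.25$, $1$ or $3$ units above the largest dose, the logit exponent $\omega/2$ is about $0.41$, $0.23$ or $0.08$. The probit exponent is $1/2$ in all three cases.

Slow rates are known in other binary response problems. Chen and Khan (2003) studied scales that depend on the regressors, and Khan and Tamer (2010) studied parameters identified from the tails of a regressor. Neither mechanism operates here. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that a finite information bound need not be attainable without smoothness restrictions. We use the familiar device, found in that work, of hiding a nuisance function in many small cells.

Closest in technique is the theory of stable analytic continuation. Power laws for the error were obtained by Demanet and Townsend (2019), Trefethen (2020) and Grabovsky and Hovsepyan (2020) for classes of analytic functions, and by Brown and Grabovsky (2024) for mixtures of exponentials. Harmonic measure also appears in a recent minimax study of extrapolation (*Extrapolation beyond overlap*, 2027). Polyanskiy and Wu (2021), extending Donoho and Liu (1991), combined duality with complex analysis to estimate linear functionals of a mixing distribution. Our lower bounds use the same combination.

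The target here differs from those in two ways. First, $\theta$ is an unknown center of symmetry, not a linear functional on a convex model. Second, the poles of a logistic scale mixture have residues that are tied together, so results for all bounded analytic functions do not supply a lower bound. We separate the poles by Möbius inversion. To our knowledge, neither (3) nor (4) has been obtained before.

Section 2 constructs the estimator, Section 3 states the bounds, and Section 4 comments on their scope. The Appendix contains the proofs.

## 2 ESTIMATION METHOD

We observe $n$ independent copies of $(y,\mathbf x,z)$ from (2). The covariate has known density $f$ on $\mathcal X\subset\mathbb R^p$. Put

$$a=\theta-\max_{\mathcal X}\mathbf x^T\boldsymbol\beta,\qquad b=\theta-\min_{\mathcal X}\mathbf x^T\boldsymbol\beta,\qquad\varepsilon=n^{-1/2},\qquad g=2\mu-1.$$

The bound $W$ and an interval $[a_0,a_1]$ containing $a$ are given. Since $g$ is odd and $\mathbf x$ is independent of $z$,

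$$E(1-2y\mid\mathbf x)=E_z\,g\{w(z)(\theta-\mathbf x^T\boldsymbol\beta)\}.$$

We seek a weight $\psi$ on $[a,b]$ that is nearly orthogonal to every function $t\mapsto g(wt)$, $0\le w\le W$, but is sensitive to a shift in $t$.

Let $I=[-b^2,-a^2]$. For complex $v\notin I$ define

$$J(v)=\frac{\sqrt{v+b^2}-\sqrt{v+a^2}}{\sqrt{v+b^2}+\sqrt{v+a^2}},\qquad \chi=J(1-J^2)^{2p}.$$

The function $J$ maps the complement of $I$ in the Riemann sphere conformally onto the unit disc. It is positive and decreasing on $(-a^2,\infty)$, with $J(0)=1/\rho$ and $J(\infty)=0$.

For the logit link put $\gamma=\pi/W$ and $S=[\gamma^2,\infty]$. On the closed upper half-plane let

$$\xi(v)=c_\xi\int_v^{\gamma^2}\{(v'+a^2)(v'+b^2)(\gamma^2-v')\}^{-1/2}\,dv'.$$

The root is positive on $(-a^2,\gamma^2)$, and $c_\xi>0$ is chosen so that $|\xi(\infty)|=\pi$. This is the Schwarz–Christoffel map onto the rectangle $0\le\operatorname{Re}\xi\le L$, $-\pi\le\operatorname{Im}\xi\le0$, where $L=\xi(-a^2)$. It is classical in rational approximation (Akhiezer, 1990). It sends $S$ to the side $\operatorname{Re}\xi=0$, $I$ to the side $\operatorname{Re}\xi=L$, and the rest of the real axis to the horizontal sides. Set

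$$Q=e^{-KL}\{1+\cosh(K\xi)\}\chi,\qquad K=\lceil L^{-1}\log(1/\varepsilon)\rceil,\qquad r(a,b)=r_n(a,b).\tag{5}$$

For the probit link fix $\eta\in(0,1)$ and set

$$Q=J^K\chi,\qquad K=\lceil(1+\eta/2)\ell_n\rceil,\qquad r(a,b)=\varepsilon K^{1/2}\rho^K.\tag{6}$$

In both cases the weight is

$$\psi_{a,b}(t)=-\frac2\pi\operatorname{Im}Q(-t^2+i0),\qquad a\le t\le b.\tag{7}$$

Split the sample into halves. The estimator has two steps, neither of which uses $z$.

- **Estimating the direction.** Fix a nonzero $C^1$ function $\nu\ge0$ with compact support in the interior of $\mathcal X$. Let $\mathbf V$ be the average of $-y_i\nabla\nu(\mathbf x_i)/f(\mathbf x_i)$ over the first half. Put $\widehat{\boldsymbol\beta}=\mathbf V/\|\mathbf V\|$, or any unit vector if $\mathbf V=0$. This is a weighted average derivative estimator (Powell, Stock and Stoker, 1989).

- **Estimating the median.** Holding $\widehat{\boldsymbol\beta}$ fixed, let $[e_0,e_1]$ be the range of $\mathbf x^T\widehat{\boldsymbol\beta}$ and $\widehat f$ its density. For a trial value $\vartheta$, let $T(\vartheta)$ be the average over the second half of
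$$(1-2y_i)\,\psi_{\vartheta-e_1,\vartheta-e_0}(\vartheta-\mathbf x_i^T\widehat{\boldsymbol\beta})\big/\widehat f(\mathbf x_i^T\widehat{\boldsymbol\beta}).$$
Form the grid $\vartheta_0=e_1+a_0/2$, $\vartheta_{k+1}=\vartheta_k+r(\vartheta_k-e_1,\vartheta_k-e_0)$, up to $e_1+2a_1$. Let $\widehat\theta$ be the first grid point with $T\le0$, or the last grid point if there is none.

## 3 MINIMAX RATES

We assume the following.

(C1) The set $\mathcal X$ is compact and convex with nonempty interior, and $\inf_{\mathcal X}f>0$. The variable $z$ is uniform on $[0,1]$ and independent of $\mathbf x$.

(C2) The scale belongs to the class $\mathcal W$ of measurable functions with $0\le w\le W$ and $Ew(z)\ge m$, where $0<m<W$.

(C3) The median lies beyond the design range, with $a_0\le a\le a_1$ for fixed $0<a_0<a_1$.

The uniform law of $z$ is used only in the lower bounds.

**Theorem 1.** *Let $\mu$ be logistic, assume (C1)–(C3), and fix $(\boldsymbol\beta,\theta)$ with $a<a_1$. Let $r_n=r_n(a,b)$ be given by (3). There is $c>0$ such that, for all large $n$ and every estimator $\widetilde\theta$,*

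$$\sup_{\theta\le\theta'\le\theta+r_n}\ \sup_{w\in\mathcal W\cap C^\infty}\mathrm{pr}_{\boldsymbol\beta,\theta',w}\big(|\widetilde\theta-\theta'|\ge cr_n\big)\ge c.\tag{8}$$

*This remains true if $\boldsymbol\beta$ is known and each $\mathbf x_i\in\mathcal X$ is chosen using $z_i$ and all earlier observations. Moreover, for every $\eta\in(0,1/2)$ there is $w_0>0$ such that (8) holds over scales with $w\ge w_0$, with $r_n$ replaced by $n^{-\eta}r_n$.*

Every scale in (8) meets the smoothness condition of Xie et al. (2008). With $\boldsymbol\beta$ known, their efficient information for $\theta$ is

$$E\Big(w(z)^2\min_\lambda E\big[\tau_1\{w(z)t\}(1-\lambda t)^2\mid z\big]\Big),\qquad t=\theta-\mathbf x^T\boldsymbol\beta,\quad\tau_1=\frac{(\mu')^2}{\mu(1-\mu)}.$$

This is bounded away from zero on $\mathcal W$, because $\tau_1$ is bounded below on bounded sets and $t$ is nondegenerate. The slow rate is therefore not caused by vanishing information.

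The next theorem shows that the bound is attained without knowledge of $a$, $b$ or $\omega$.

**Theorem 2.** *Let $\mu$ be logistic and use the weights from (5). There are $c,C>0$ such that, for all large $n$, all $1\le\tau\le\log n$ and all $(\boldsymbol\beta,\theta,w)$ allowed by (C1)–(C3),*

$$\mathrm{pr}\big(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|>\tau n^{-1/2}\big)+\mathrm{pr}\big\{|\widehat\theta-\theta|>C\tau r_n(a,b)\big\}\le Ce^{-c\tau^2}.\tag{9}$$

**Theorem 3.** *Let $\mu$ be the normal distribution function, assume (C1)–(C3), and fix $\eta\in(0,1)$. For $a<a_1$, the lower bound (8) holds with $r_n=n^{-1/2}\rho^{(1-\eta)\ell_n}$, also for known $\boldsymbol\beta$ and sequential designs. With the weights from (6), the upper bound (9) holds with $r_n=n^{-1/2}\rho^{(1+\eta)\ell_n}$.*

Since $|\widehat\theta-\theta|$ is bounded, the same rates hold for root mean squared error. In (3), $\omega\to1$ as $a\to0$ and $\omega\to0$ as $W\to\infty$. Every exponent in $(0,1/2)$ therefore occurs for the logit link.

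The exponent has a geometric meaning. As functions of $t$, the logistic curves have poles on the two rays $\pm i[\pi/W,\infty)$. The number $\omega$ is the probability that planar Brownian motion started at zero meets $[a,b]\cup[-b,-a]$ before it meets these rays. Symmetry thus contributes a mirror image of the design, even though the center of reflection is unknown. The probit curves have no poles.

## 4 DISCUSSION

The lower bounds apply to any version of (1) that contains the present model as the submodel $\boldsymbol\delta=0$, with the law of $(\mathbf x,\mathbf v)$ fixed and independent of $z$. The upper bounds need $\boldsymbol\delta=0$ and a known design density. Because the estimator ignores $z$, the rates are the same when each subject has an unobserved random scale.

For the logit link with $w$ confined to a fixed interval $[w_0,W]$, the theorems determine the exponent only in the limit $w_0\to0$. The exact exponent for fixed $w_0>0$ is not determined here, nor is the rate when $\boldsymbol\delta\ne0$.

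## APPENDIX

Positive constants $c,C$ may change from line to line and do not depend on $n$, which is taken large.

We use the maximum principle for subharmonic functions, Harnack's inequality and the two-constants theorem (Ransford, 1995). The last says that an analytic function bounded by $M_2$ in a domain, and by $M_1\le M_2$ on part of its boundary, is bounded by $M_1^{1-\lambda}M_2^\lambda$. Here $\lambda$ is the harmonic measure of the remaining boundary.

### A.1 Two representations and the exponent

For a finite signed measure $\psi$ on $[a,b]$, with total variation $\|\psi\|$, write

$$H_s(w)=\int g\{w(t+s)\}\,d\psi(t),\qquad Q(v)=\int\frac{t\,d\psi(t)}{t^2+v},\qquad q(u)=Q(u^2).\tag{A.1}$$

Here $w\in[0,W]$ is a number, and $H_s(0)=0$. Section A.3 shows that this notation agrees with (5)–(7).

For the logit link, $g(t)=\tanh(t/2)$. Let $w>0$ and $u_j=j\pi/w$. Sums over $j$ run over the positive odd integers. The partial fraction expansion of $\tanh$ gives

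$$g(wt)=\frac4w\sum_j\frac t{t^2+u_j^2},\qquad H_0(w)=\frac4w\sum_jq(u_j).\tag{A.2}$$

For $s>0$, the function $t\mapsto g\{w(t+s)\}$ is bounded and analytic on $\operatorname{Re}t\ge0$. The Poisson formula for its real part gives

$$H_s(w)=\frac2\pi\int_0^\infty q(u)R(u)\,du,\qquad R(u)=\frac{\sinh(ws)}{\cosh(ws)+\cos(wu)}.\tag{A.3}$$

The function $R$ has period $2\pi/w$ and mean one.

Let $\Omega$ be the complement of $I\cup S$ in the sphere. Put $h=\operatorname{Re}\xi/L$, extended by $h(\bar v)=h(v)$. Then $h$ is continuous on the sphere and, by reflection, harmonic on $\Omega$. It equals one on $I$ and zero on $S$, and $h'<0$ on $(-a^2,\gamma^2)$. The substitution $v'=\gamma^2-(\gamma^2+a^2)\sin^2\varphi$ shows that $h(0)=\omega$.

### A.2 Proof of Theorem 1

The first lemma holds for both links. Put $\alpha=(W-m)/(2W)$, and let osc denote the maximum minus the minimum.

**Lemma 1.** *Let $0\le w_0\le m$ and $0<s\le1$. Suppose that $\sup_{[0,W]}|H_s-H_0|\le\alpha$ whenever $\|\psi\|\le1/\varepsilon$ and $\operatorname{osc}_{[w_0,W]}H_0\le1$. Then, for any sequential design, every estimator errs by at least $s/2$ with probability at least $c$, for some $\theta'\in\{\theta,\theta+s\}$ and some $w\in\mathcal W\cap C^\infty$ with $w\ge w_0$.*

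*Proof.* Let $\mathcal G$ be the set of probability laws on $[w_0,W]$ with mass at least $1-\alpha$ at $W$. Their means are at least $(W+m)/2>m$. Write $F_{s,G}(t)=\int g\{w(t+s)\}\,dG(w)$. We claim that some $G_0,G_1\in\mathcal G$ satisfy

$$\sup_{[a,b]}|F_{s,G_1}-F_{0,G_0}|<\varepsilon.\tag{A.4}$$

These differences form a convex subset of $C[a,b]$. If (A.4) fails, the Hahn–Banach theorem gives $\psi$ with $\|\psi\|=1$ and

$$\int H_s\,dG_1-\int H_0\,dG_0\ge\varepsilon\quad\text{for all }G_0,G_1\in\mathcal G.$$

Place the free mass $\alpha$ of $G_1$ at a minimizer of $H_0$ on $[w_0,W]$, and that of $G_0$ at a maximizer. This yields $\sup|H_s-H_0|\ge\varepsilon+\alpha\operatorname{osc}H_0$. The hypothesis, applied to $\psi/\max(\varepsilon,\operatorname{osc}H_0)$, bounds the left side by $\alpha\max(\varepsilon,\operatorname{osc}H_0)$. This contradiction proves (A.4).

Divide $[0,1]$ into $N$ equal cells. Under hypothesis $k\in\{0,1\}$, take $\theta'=\theta+ks$ and draw one value from $G_k$ for each cell, independently. Let $w$ be a $C^\infty$ function with values in $[w_0,W]$ that equals the drawn value on the central fraction $1-1/N$ of each cell.

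Let $N\to\infty$ with $n$ fixed. With probability tending to one, $w\in\mathcal W$ and the $z_i$ lie in the central parts of distinct cells. Hence the marginal law of the data, with the prior conditioned on $\mathcal W$, converges in total variation to a law $P_k$. Under $P_k$, given the past and $(\mathbf x_i,z_i)$, the response is Bernoulli with mean

$$\{1-F_{ks,G_k}(\theta-\mathbf x_i^T\boldsymbol\beta)\}/2.$$

These means lie in $[\mu\{-W(b+1)\},1/2]$. By (A.4) and the chain rule, the Kullback–Leibler divergence between $P_0$ and $P_1$ is at most $Cn\varepsilon^2=C$. The two error probabilities of any test therefore sum to at least $e^{-C}/2$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the value of $\theta'$ nearer to the estimator, and take $N$ large. ∎

The main step is the following inequality.

**Lemma 2.** *For the logit link, suppose that $\|\psi\|\le1/\varepsilon$ and $|H_0|\le1$ on $[0,W]$. Then*

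$$\sup_{[0,W]}|H_s-H_0|\le Cs/r_n,\qquad n^{-1}\le s\le1.$$

*Proof.* Put $\delta=\min(a^2,\gamma^2)/4$. The discs $D_1=\{|v|\le\delta\}$ and $D_2=\{|v|\le2\delta\}$ lie in $\Omega$. Fix $\zeta>0$ with $\zeta\le\min_{D_2}h$ and $3\zeta\le\omega-h(\delta)$.

*Step 1: Möbius inversion.* The function $H_0$ is odd. It is analytic and bounded by $1/\varepsilon$ on the strip $|\operatorname{Im}w|\le\pi/(2b)$, where $|\tanh(wt/2)|\le1$. It is bounded by one on $[-W,W]$. The two-constants theorem on half-discs centered at zero gives a constant $w_*>0$ with $|H_0|\le\varepsilon^{-\zeta}$ on $|w|\le w_*$. By Schwarz's lemma, $|H_0(w)|\le C\varepsilon^{-\zeta}|w|$ on that disc. The same bound holds on $[0,W]$.

Define the even function $A(u)=\pi H_0(\pi/u)/(4u)$. For real $u\ge\gamma$ we have $|A(u)|\le C$. We also have

$$|A(u)|\le C\varepsilon^{-\zeta}|u|^{-2}\quad\text{for real }u\ge\gamma\text{ and for complex }|u|\ge\pi/w_*.$$

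By (A.2), $A(u)=\sum_jq(ju)$ for $u>0$. Since $q(u)=O(u^{-2})$, the double series in Möbius inversion converges absolutely, and

$$q(u)=\sum_j\sigma_jA(ju),$$

where $\sigma_j\in\{0,\pm1\}$ is the Möbius function. Consequently

$$|Q(v)|\le C\varepsilon^{-\zeta}/v\quad\text{on }S.\tag{A.5}$$

Fix a constant $N\ge2\pi/(w_*\delta^{1/2})$ and put $Q_*(u^2)=\sum_{j>N}\sigma_jA(ju)$. Then $Q_*$ is analytic on $|v|>\delta/4$, and

$$|Q_*|\le C\varepsilon^{-\zeta}\ \text{ on }|v|\ge\delta,\qquad |Q-Q_*|\le C\ \text{ on }S.\tag{A.6}$$

*Step 2: a majorant near $I$.* Since $Q$ may be unbounded near $I$, we use the square root device of Kolmogorov and Smirnov (Duren, 1970, Chapter 3). Let $\Delta(v)=\sqrt{v+a^2}\sqrt{v+b^2}$. For $t\in[a,b]$, the function $\Delta(v)/(t^2+v)$ has positive real part off $I$. Indeed, in the upper half-plane, $\arg(v+t^2)$ lies between $\arg(v+b^2)$ and $\arg(v+a^2)$, and these differ by less than $\pi$.

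The Jordan decomposition of $\psi$ therefore gives $\Delta Q=P_+-P_-$, with $\operatorname{Re}P_\pm\ge0$ and $P_\pm(\infty)\le b/\varepsilon$. Put

$$U=(8\varepsilon)^{1/2}\operatorname{Re}\big(P_+^{1/2}+P_-^{1/2}\big).$$

This function is nonnegative and harmonic off $I$, and $U(\infty)\le C$. By Harnack's inequality, $U\le C$ outside any fixed neighborhood of $I$. Also $U\ge2\varepsilon^{1/2}|\Delta Q|^{1/2}$. Since $h\to1$ at $I$,

$$|\Delta Q|^{1/2}\varepsilon^{h/2}\le U\quad\text{sufficiently near }I.\tag{A.7}$$

*Step 3: a bound away from zero.* The function $|\Delta Q|^{1/2}\varepsilon^{h/2}$ is subharmonic on $\Omega$, because its logarithm is. Subtract $U$ and apply the maximum principle with (A.5) and (A.7). This gives $|\Delta Q|\le C\varepsilon^{-\zeta-h}$ outside any fixed neighborhood of $I$.

For real $u\ge\delta^{1/2}$ we have $h(u^2)\le\omega-3\zeta$. By uniform continuity, $h(u^2)\le\omega-2\zeta$ on discs of a fixed small radius about these points. Cauchy's estimate yields

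$$|q(u)|+|q'(u)|\le C\varepsilon^{\zeta-\omega}u^{-2},\qquad u\ge\delta^{1/2}.\tag{A.8}$$

*Step 4: a sharp bound near zero.* We now remove the factor $\varepsilon^{-\zeta}$ on $D_1$. The function $J\Delta=(b^2-a^2)(1-J^2)/4$ is bounded, and is bounded away from zero on $D_2$. Put

$$\Psi=|J\Delta Q|^{1/2}\varepsilon^{h/2},\qquad\Psi_*=|J\Delta(Q-Q_*)|^{1/2}\varepsilon^{h/2},\qquad M=\max_{D_1}\Psi.$$

By (A.6), $|\Psi-\Psi_*|\le C$ wherever $|v|\ge\delta$ and $h\ge\zeta$. This includes $\partial D_1$, $\partial D_2$ and a neighborhood of $I$.

The function $\Psi_*-U$ is subharmonic on $\Omega\setminus D_1$. It is at most $C$ on $S$ by (A.6), at most $C$ near $I$ by (A.7), and at most $M+C$ on $\partial D_1$. Let $\lambda<1$ be the maximum over $\partial D_2$ of the harmonic measure of $\partial D_1$ in $\Omega\setminus D_1$. This number does not depend on $n$. The maximum principle gives $\Psi\le C+\lambda M$ on $\partial D_2$.

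Since $\Psi$ is subharmonic on $D_2$, it follows that $M\le C+\lambda M$, so $M\le C$. Thus $|Q|\le C\varepsilon^{-h}$ on $D_1$. Using $h(v)\le\omega-cv$ on $[0,\delta]$ and (A.8), we obtain

$$\int_0^\infty|q(u)|\,du\le C\varepsilon^{-\omega}\int_0^\infty\varepsilon^{cu^2}du+C\varepsilon^{\zeta-\omega}\le C/r_n.\tag{A.9}$$

*Step 5: the effect of a shift.* By (A.2) and (A.3),

$$H_s(w)-H_0(w)=\frac2\pi\sum_j\int_{|u-u_j|\le\pi/w}\{q(u)-q(u_j)\}R(u)\,du.$$

On $0\le u\le u_1/2$ we have $\cos(wu)\ge0$, so $R\le Cws$. By (A.8) and (A.9), this range contributes at most $Cs/r_n$.

In all remaining ranges $u\ge u_j/2\ge\delta^{1/2}$. With $d=u-u_j$,

$$|q(u)-q(u_j)|\le C\varepsilon^{\zeta-\omega}u_j^{-2}\min(|d|,1),$$

$$R(u)=\frac{\sinh(ws)}{2\sinh^2(ws/2)+2\sin^2(wd/2)}\le\frac{Cs}{w(s^2+d^2)}.$$

Because $\sum_ju_j^{-2}\le Cw^2$, these ranges contribute at most $Cws\log(2/s)\,\varepsilon^{\zeta-\omega}$. This is at most $Cs/r_n$ for $s\ge1/n$. ∎

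To prove (8), take $w_0=0$. Since $H_0(0)=0$, an oscillation of at most one implies $|H_0|\le1$. By Lemma 2, the hypothesis of Lemma 1 holds with $s=c_1r_n$ for small $c_1>0$.

For the last assertion, let $\psi$ be as in Lemma 1 with $w_0>0$. Consider the disc with center $w_0$ and radius $\min\{\pi/(2b),W-m\}$, slit along its rightward radius. The function $H_0-H_0(W)$ is bounded by $2/\varepsilon$ on the disc and by one on the slit. The harmonic measure of the circle tends to zero at the center, so it is at most $2\eta$ on $[0,w_0]$ when $w_0$ is small. The two-constants theorem gives $\operatorname{osc}_{[0,W]}H_0\le4n^\eta$. Apply Lemma 2 to $\psi/(4n^\eta)$, and then Lemma 1 with $s=c_1n^{-\eta}r_n$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal C$ be the compact set of pairs $(a,b)$ with $a_0/2\le a\le2a_1$ and with $b-a$ between the least width and the diameter of $\mathcal X$. Take $d\psi=\psi_{a,b}(t)\,dt$ in (A.1).

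**Lemma 3.** *For either link, suppose that the following hold uniformly over $(a,b)\in\mathcal C$ and $0\le w\le W$, with $r=r(a,b)$:*

(i) $|\psi_{a,b}(t)|\le C\{(t-a)(b-t)\}^p$;

(ii) $H_s(w)\ge\varepsilon(cws/r-C)$ *for* $0\le s\le2a_1$;

(iii) $|H_s(w)+H_{-s}(w)|\le C\varepsilon$ *for* $0\le s\le(\log n)^{-2}$;

(iv) $\varepsilon\le r\le n^{-c}$, *and $\log r$ is Lipschitz on $\mathcal C$ with constant $C\log n$.*

*Then (9) holds with $r(a,b)$ in place of $r_n(a,b)$.*

*Proof.* Integration by parts gives

$$E\mathbf V=\boldsymbol\beta\int\nu(\mathbf x)\,E\big[w(z)\mu'\{w(z)(\mathbf x^T\boldsymbol\beta-\theta)\}\big]\,d\mathbf x.$$

The integral is at least $cm$, and the summands of $\mathbf V$ are bounded. Hoeffding's inequality bounds the first term in (9).

Condition on the first half of the sample, and suppose that $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le\tau\varepsilon$. The set $\mathcal X$ contains the convex hull of a fixed ball and the points where $\mathbf x^T\widehat{\boldsymbol\beta}$ is extreme. Hence $\widehat f(e)\ge c\{(e-e_0)(e_1-e)\}^{p-1}$. By (i), the summands of $T(\vartheta)$ are bounded. Since $g$ is Lipschitz, their conditional mean is

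$$E_zH_{\theta-\vartheta}\{w(z)\}+O(\tau\varepsilon).$$

Let $r_0$ be $r(a,b)$ at the true parameters. By (iv), the grid spacing within $1/\log n$ of $\theta$ lies between $cr_0$ and $Cr_0$. Fix a large constant $C_1$, and number the grid points below $\theta-C_1\tau r_0$ downward by $k=0,1,\ldots$.

If the $k$th point is within $1/\log n$ of $\theta$, then (ii) and $Ew(z)\ge m$ show that the mean of $T$ there is at least $c\varepsilon(\tau+k)$. At each of the other points, of which there are at most $C/\varepsilon$, the mean is at least $\varepsilon n^{c}$. By Hoeffding's inequality and a union bound, $T>0$ at all these points except with probability $Ce^{-c\tau^2}$.

The first grid point above $\theta+C_1\tau r_0$ is within $C\tau r_0\le(\log n)^{-2}$ of $\theta$. By (ii) and (iii), the mean of $T$ there is at most $-\tau\varepsilon$. So $T\le0$ there except with probability $e^{-c\tau^2}$. Outside these exceptional events, $|\widehat\theta-\theta|\le C\tau r_0$. ∎

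We now verify (i)–(iv) for (5). Because $K$ is an integer, $\cosh(K\xi)$ is real on the real axis outside $I$. By reflection, $Q$ is analytic off $I$. It vanishes at infinity and is continuous up to each side of $I$. Cauchy's formula shows that $Q$ is the transform (A.1) of the weight (7). The same argument applies to (6).

Since $e^{-KL}\asymp\varepsilon$, definition (5) gives

$$|Q|\le C\varepsilon^{1-h}|\chi|,\qquad Q\ge0\ \text{ on }[0,\infty),\qquad Q\ge c\varepsilon^{1-h}\ \text{ on }[0,\gamma^2].\tag{A.10}$$

At $v=-t^2\in I$ we have $|J|=1$ and $|1-J^2|^2=16(t^2-a^2)(b^2-t^2)/(b^2-a^2)^2$. This proves (i). Condition (iv) holds because $\omega$ is smooth on $\mathcal C$ with values in $(0,1)$.

For (ii), use (A.3), with $q\ge0$ and $R\ge\tanh(ws/2)\ge cws$. Since $h(u^2)\ge\omega-Cu^2$ near zero,

$$H_s(w)\ge cws\int_0^{(\log n)^{-1/2}}\varepsilon^{1-\omega+Cu^2}\,du\ge cws\,\varepsilon/r_n.$$

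The case $s=0$ follows by continuity.

For (iii), regrouping the partial fractions in (A.2) gives

$$H_s(w)+H_{-s}(w)=\frac4w\sum_j\{q(u_j+is)+q(u_j-is)\}.$$

For $\operatorname{Re}u\ge\gamma$ and small $\operatorname{Im}u>0$, the derivative of $\xi(u^2)$ is at most $C(\operatorname{Im}u)^{-1/2}$ in modulus. Since $h(u_j^2)=0$, it follows that $h\{(u_j\pm is)^2\}\le Cs^{1/2}\le C/\log n$. By (A.10) and $|\chi(v)|\le C/|v|$, we get $|q(u_j\pm is)|\le C\varepsilon u_j^{-2}$. Summation proves (iii). ∎

### A.4 Proof of Theorem 3

Here $g(t)=\sum_{k\ge0}g_kt^{2k+1}$, with $|g_k|=(2/\pi)^{1/2}/\{2^kk!(2k+1)\}$. Note that $C^{\ell_n}=\varepsilon^{-o(1)}$. If $k\sim\lambda\ell_n$ for fixed $\lambda>0$, then both $k!$ and $k^k$ equal $\varepsilon^{-\lambda+o(1)}$.

**Lower bound.** Suppose that $\|\psi\|\le1/\varepsilon$ and $|H_0|\le1$ on $[0,W]$. With $M_k=\int t^{2k+1}d\psi$, we have $H_0(w)=\sum_kg_kM_kw^{2k+1}$. The terms with $k>2\ell_n$ sum to at most one in absolute value on $[-W,W]$. The remaining polynomial is therefore bounded by two there.

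A polynomial of degree $k$ bounded by one on a fixed interval has coefficients at most $C^{k+1}$. Hence, with $K=\lfloor(1-\eta/2)\ell_n\rfloor$,

$$|M_k|\le C^{\ell_n}k!\le\varepsilon^{-1+\eta/2+o(1)},\qquad k\le K.$$

The function $x\mapsto[g\{w(x^{1/2}+s)\}-g(wx^{1/2})]/x^{1/2}$ is analytic off $(-\infty,0]$. It is $O(s)$ on compact subsets, uniformly for $0\le w\le W$ and $0\le s\le1$. The Bernstein ellipse for $[a^2,b^2]$ through zero has parameter $\rho$.

By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), for each $\rho_1\in(1,\rho)$ this function is within $Cs\rho_1^{-K}$ of a polynomial of degree $K$ on $[a^2,b^2]$. The coefficients of that polynomial are at most $sC^K$. Therefore

$$|H_s(w)-H_0(w)|\le s\varepsilon^{-1+\eta/2+o(1)}+Cs\rho_1^{-K}/\varepsilon\le Cs\big/\{\varepsilon\rho^{(1-\eta)\ell_n}\},$$

when $\rho_1$ is close enough to $\rho$. Lemma 1 with $w_0=0$ gives (8).

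**Upper bound.** We apply Lemma 3 to (6), with $K$ now as defined there. Condition (i) holds as before, and (iv) is immediate. Since $Q(v)=O(v^{-K-1})$ at infinity, $\int t^{2k+1}d\psi=0$ for $k<K$.

Split the shifted link into odd and even parts,

$$g\{w(t\pm s)\}=tB_1(t^2)\pm B_0(t^2),$$

where $B_0$ and $B_1$ are entire. Uniformly for $0\le w\le W$ and $0\le s\le2a_1$, we have $|B_1(x)|\le Ce^{C|x|}$. Its $k$th Taylor coefficient is thus at most $(C/k)^k$ for $k\ge1$. It follows that

$$\Big|\int tB_1(t^2)\,d\psi\Big|\le(C/K)^K\le\varepsilon.\tag{A.11}$$

This proves (iii).

Next, $B_0(t^2)=w\int_{-s}^s\mu'\{w(t+s')\}\,ds'$, so $B_0=O(ws)$ on compact sets. For $0\le u\le u_*=1/(2a_1W^2)$,

$$B_0(-u^2)=we^{w^2u^2/2}\int_{-s}^s\mu'(ws')\cos(w^2s'u)\,ds'\ge cws.$$

From $x^{-1/2}=(2/\pi)\int_0^\infty(x+u^2)^{-1}du$ we obtain

$$\frac{B_0(x)}{x^{1/2}}=\frac2\pi\int_0^{u_*}\frac{B_0(-u^2)}{x+u^2}\,du+Z(x),$$

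where

$$Z(x)=\frac2\pi\int_0^{u_*}\frac{B_0(x)-B_0(-u^2)}{x+u^2}\,du+\frac2\pi B_0(x)\int_{u_*}^\infty\frac{du}{x+u^2}.$$

The function $Z$ is analytic off $(-\infty,-u_*^2]$ and is $O(ws)$ on compact subsets. By (A.1) and Cauchy's formula,

$$\int B_0(t^2)\,d\psi=\frac2\pi\int_0^{u_*}B_0(-u^2)q(u)\,du+\frac1{2\pi i}\oint Z(-v)Q(v)\,dv,$$

where the contour is the ellipse $|J(v)|=J(u_*^2/2)$.

The first integrand is nonnegative. Restricting it to $u\le K^{-1/2}$ bounds the first term below by $cws\rho^{-K}K^{-1/2}$. The second term is $O\{ws\,J(u_*^2/2)^K\}$. This is negligible, because $\rho J(u_*^2/2)<1$ uniformly on $\mathcal C$. Together with (A.11), this proves (ii).

Finally, $r(a,b)\le n^{-1/2}\rho^{(1+\eta)\ell_n}$ for large $n$, uniformly on $\mathcal C$. ∎
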